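\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\CS}{C^{(\mathrm{SID})}}
\newcommand{\PoA}{\mathrm{PoA}^{(\mathrm{SID})}}
\newcommand{\eps}{\varepsilon}

\title{When Selective Information Disclosure Fails:\\
A Short Disproof and a Corrected Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A navigation platform that learns road conditions from its users can also steer them by choosing what to reveal. For a network with one safe path and $N$ risky paths, Li and Duan (AAAI 2023) proposed a selective information disclosure (SID) mechanism. Their main theorem states that its price of anarchy (PoA) is at most $\frac{1}{1-\rho/2}$, where $\rho$ is the discount factor. We cannot give a simpler proof of this theorem at full strength, because it is false. An elementary example shows that the PoA is infinite for every $\rho\in(0,1)$ and every $N\ge1$. Even with deterministic traffic and stationary beliefs, it is at least $\frac{1}{1-\rho+\rho^{N+1}}$. We then prove a corrected statement by a single exchange argument. When traffic conditions are independent over time, SID is within a factor $\frac{1}{1-\rho/4}$ of the optimum, up to an additive term. In this case the original bound holds whenever the optimal average latency is at least four times the latency added by one user. Neither condition can be dropped.
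\end{abstract}

\section{Introduction}

A driver who picks the fastest road ignores the delay that this choice imposes on others. The price of anarchy (PoA) measures the resulting loss. For static non-atomic routing with affine latencies it is $4/3$ \citep{rt}, and \citet{css} gave a very short proof of this fact. On a crowdsourced navigation platform, a driver's choice has a second effect, since it decides which road the platform hears about.

\citet{ld} combine the two effects in a dynamic model and propose a selective information disclosure (SID) mechanism. Their main result, Theorem~1 of that paper, asserts that
\begin{equation}\label{claim}
\PoA\le\frac{1}{1-\rho/2}\le 2,
\end{equation}
where $\rho$ is the discount factor and the worst case ranges over all system parameters, initial latencies and initial beliefs. An extended version \citep{ld25} states the bound with $\rho^{1/\lambda}$ in place of $\rho$ when users arrive with probability $\lambda$. At $\lambda=1$ this is again \eqref{claim}. The proof in \citet{ld}, however, evaluates one family of two-path instances and treats it as the worst case.

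Similar dynamics appear in the bandit literature. In the rebounding bandits of \citet{leqi}, each pull adds a penalty that decays geometrically. They prove that cyclic greedy play is optimal for identical deterministic arms, and show by example that with unequal arms it can pay to rest the best arm for one step. \citet{pt} obtain constant-factor throughput guarantees for servers that recharge geometrically. These works maximize rewards and involve no disclosure rule, so they do not decide \eqref{claim}.

Our question is whether \eqref{claim} has a short and complete proof. It has no proof, and we know of no earlier correction. Our contributions are the following.
\begin{itemize}
\item \emph{A short disproof:} Sections~\ref{model} and~\ref{form} recall the model and the mechanism. In Section~\ref{neg} we show that $\PoA=\infty$ for every discount factor and every number of risky paths (Theorem~\ref{inf}). One selfish decision by the first user is enough.
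\item \emph{Failure without uncertainty:} In the same section we show that \eqref{claim}, including the constant $2$, also fails when traffic is deterministic and beliefs are stationary (Proposition~\ref{det}).
\item \emph{A corrected guarantee:} In Section~\ref{pos} we bound the cost of SID for all traffic conditions that are independent over time (Theorem~\ref{fix}). This gives the ratio in \eqref{claim} when a single user is small relative to the average latency (Corollary~\ref{cor}). The result is weaker than the original claim, and we show that neither hypothesis can be removed.
\end{itemize}

\section{System Model}\label{model}

The model is that of \citet{ld}. We shorten their notation by writing $\ell_i(t)$ for the platform's expected latency on path $i$, and $\Delta$ for their $\Delta\ell$.

\subsection{Dynamic Congestion Model}

There are $N+1$ parallel paths. Path $0$ is \emph{safe} and paths $1,\dots,N$ are \emph{risky}. In slot $t=0,1,\dots$, user $t$ takes a path $\pi(t)$ and pays $\ell_{\pi(t)}(t)$. Starting from nonnegative values, the latencies evolve by
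\begin{equation}\label{dyn}
\ell_i(t+1)=a_i(t)\,\ell_i(t)+\Delta\cdot\mathbf 1\{\pi(t)=i\},\qquad \Delta>0.
\end{equation}
We call $a_i(t)$ the \emph{multiplier} of path $i$. On the safe path it is a constant $\alpha\in(0,1)$. Each risky path has a hidden coefficient in $\{\alpha_L,\alpha_H\}$, where $0\le\alpha_L<\alpha<1\le\alpha_H$. This coefficient is a Markov chain that moves to $\alpha_H$ with probability $q_{HH}$ from $\alpha_H$, and with probability $q_{LH}$ from $\alpha_L$. The multiplier of a risky path is the platform's estimate of its coefficient, defined next.

\subsection{Crowdsourcing Model for Learning}

Let $x_i(t)$ be the platform's belief that risky path $i$ has coefficient $\alpha_H$ in slot $t$. A user on that path reports a hazard with probability $p_H$ under $\alpha_H$, and with probability $p_L<p_H$ under $\alpha_L$. Bayes' rule turns $x_i(t)$ into a posterior $x_i'(t)$. On an unvisited path, $x_i'(t)=x_i(t)$. Then
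\begin{equation}\label{belief}
a_i(t)=\alpha_L+(\alpha_H-\alpha_L)x_i'(t),\qquad
x_i(t+1)=q_{LH}+(q_{HH}-q_{LH})x_i'(t).
\end{equation}
Equations \eqref{dyn} and \eqref{belief} are equations (1) and (8)--(10) of \citet{ld}. The stationary belief and the stationary mean coefficient are
\[
\bar x=\frac{q_{LH}}{1-q_{HH}+q_{LH}},\qquad
\bar\alpha=\alpha_L+(\alpha_H-\alpha_L)\bar x .
\]
The mean of a posterior is the prior. Hence, under every routing policy,
\begin{equation}\label{mean}
\E[x_i(t)]=\bar x+(x_i(0)-\bar x)(q_{HH}-q_{LH})^t .
\end{equation}

\section{Problem Formulations for the Social Optimum and SID}\label{form}

The state $s(t)=(\bL(t),\bx(t))$ lists all latencies and beliefs. An \emph{instance} consists of the parameters above and an initial state. The social cost of a policy is $\E\sum_{t\ge0}\rho^t\ell_{\pi(t)}(t)$, where $\rho\in(0,1)$.

\subsection{Socially Optimal Policy}

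Let $C^*(s)$ be the least social cost from state $s$, over all policies, which may randomize and use the history. It is finite, because always taking path $0$ has finite cost. The least cost given that the first user takes path $i$ is
\begin{equation}\label{Q}
Q_i(s)=\ell_i+\rho\,\E\big[C^*(s(1))\mid s(0)=s,\ \pi(0)=i\big].
\end{equation}
We use one standard fact about decision processes with nonnegative costs and finitely many actions: $C^*(s)=\min_iQ_i(s)$, and choosing a minimizer $\pi^*(s)$ in each state is an optimal policy \citep[Section~7.3]{put}. We omit $s$ when it is the initial state.

\subsection{Selective Information Disclosure}

In \citet[Proposition~4]{ld}, an uninformed user prefers a risky path exactly when $\bar x<\frac{\alpha-\alpha_L}{\alpha_H-\alpha_L}$, that is, when $\bar\alpha<\alpha$. Their mechanism and its users therefore act as follows.

\begin{definition}[SID mechanism of Li and Duan]\label{sid}
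In slot $t$ the platform recommends $\pi^*(s(t))$. It also discloses $\bL(t)$ if and only if $\bar\alpha<\alpha$ and $\pi^*(s(t))=0$. A user who sees $\bL(t)$ takes a path of least latency. Every other user follows the recommendation.
\end{definition}

\citet{ld} argue that the last of these rules is in the users' interest. We grant it as part of the model. Theorem~\ref{inf} does not use it. Let $\CS$ be the social cost under Definition~\ref{sid}. For fixed $\rho$ and $N$, and following their equation (24), $\PoA$ is the supremum of $\CS/C^*$ over all instances with $C^*>0$.

\section{Comparing SID to the Social Optimum for PoA Analysis}\label{neg}

We first show that the PoA is unbounded, and then that \eqref{claim} fails even when there is nothing to learn. Take any $p_L<p_H$ and set
\begin{equation}\label{inst}
\begin{gathered}
\Delta=1,\quad \alpha_L=0,\quad \alpha=\eps^2,\quad \alpha_H=1,\quad q_{HH}=\eps,\quad q_{LH}=\eps^3,\\
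\ell_0(0)=\eps^2,\quad \ell_1(0)=0,\quad \ell_i(0)=1\ \ (i\ge2),\quad x_i(0)=1\ \ (i\ge1).
\end{gathered}
\end{equation}

\begin{theorem}\label{inf}
Let $\rho\in(0,1)$, $N\ge1$ and $0<\eps<\rho^2(1-\rho)^2$. Instance \eqref{inst} satisfies
\[
\frac{\CS}{C^*}\ge\frac{\rho^2(1-\rho)^2}{\eps}.
\]
Consequently $\PoA=\infty$.
\end{theorem}

The risky paths start in bad condition and recover quickly. If users take paths $0,1,0,1,\dots$, then each load has decayed to order $\eps^2$ before anyone meets it. If they start with path $1$, that path is loaded one slot too early, and one of the first three users pays at least $\eps$. The platform therefore recommends path $0$, and SID discloses the latencies. The first user sees $\ell_1(0)<\ell_0(0)$ and takes path $1$. Appendix~\ref{pinf} gives the two estimates. For $\rho=1/2$ and $\eps=1/100$ the ratio is at least $6.25$, whereas \eqref{claim} allows $4/3$.

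Changing the moments of disclosure would not help under the user behavior of \citet{ld}. When $\bar\alpha<\alpha$, their uninformed user takes a risky path even if path $0$ is recommended. So the first user in \eqref{inst} takes a risky path whether $\bL(0)$ is shown or hidden.

Instance \eqref{inst} starts far from the stationary belief. The definition of PoA allows this, but one might hope to save \eqref{claim} by excluding it. We therefore consider a narrower class.

\begin{definition}
An instance is \emph{memoryless} if $q_{HH}=q_{LH}$ and $x_i(0)=\bar x$ for every risky path $i$, so that each hidden coefficient is i.i.d.\ over time.
\end{definition}

\begin{proposition}\label{det}
For every $\rho\in(0,1)$ and $N\ge1$, the supremum of $\CS/C^*$ over memoryless instances with deterministic coefficients is at least
\[
\frac{1}{1-\rho+\rho^{N+1}}.
\]
This exceeds $\frac1{1-\rho/2}$ whenever $\rho^N<1/2$. It exceeds $2$ when $\rho>1/2$ and $N$ is large.
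\end{proposition}

Here selfish users cycle through the risky paths, and the safe path stays slightly slower for a long time. Sending one user to the safe path gives every risky path an extra slot of rest, so the next $N$ users travel almost for free. This is the resting effect in Example~1 of \citet{leqi}, shared among $N$ paths.

The case $N=1$ locates an error in the original argument. Up to a small perturbation, it is the two-path family in the proof of Theorem~1 of \citet{ld}, at $\bar\alpha=0$. That proof sets this case aside on the ground that the risky latency then always equals $\Delta$. By \eqref{dyn}, however, one idle slot resets it to $0$. Thus for $\rho<1/2$ the bound fails even on the family used to justify it.

\section{A Corrected Guarantee for Selective Information Disclosure}\label{pos}

SID departs from the optimal policy in only one way: a user who should take the safe path takes a risky path that is no slower. The next lemma bounds the damage of one such decision.

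\begin{lemma}\label{exch}
Consider a memoryless instance with $\bar\alpha\le\alpha$. In any state, if a risky path $i$ has $\ell_i\le\ell_0$, then
\[
Q_i\le Q_0+\rho\Big(\frac{\ell_i}{4}+\Delta\Big).
\]
\end{lemma}

Suppose that the best plan starting on path $0$ first uses path $i$ in slot $k$. After the deviation we keep this plan, except that with probability $\theta=\bar\alpha^k$ we send user $k$ to the safe path. In expectation this removes exactly what is left of the deviator's load on path $i$. Since $\bar\alpha^k\le\alpha^k$, it adds no more to path $0$ than the deviator would have left there. Users after slot $k$ therefore lose nothing.

Interchange arguments are classical in scheduling and bandit theory \citep{ggw}. The particular step here is to interchange with probability $\theta$. The constant comes from $\theta(1-\theta)\le1/4$, the inequality that also underlies the static $4/3$ bound \citep{css}. Summing the lemma over time, as in the performance difference lemma of \citet{kl}, gives our guarantee.

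\begin{theorem}\label{fix}
For every memoryless instance, with any number of paths, any initial latencies and any report probabilities,
\[
\Big(1-\frac\rho4\Big)\CS\le C^*+\frac{\rho\Delta}{1-\rho}.
\]
\end{theorem}

The additive term amounts to $\rho\Delta$ per user. It can be absorbed when the optimal discounted average latency $(1-\rho)C^*$ is large enough, and this recovers the ratio in \eqref{claim}.

\begin{corollary}\label{cor}
Every memoryless instance with $(1-\rho)C^*\ge4\Delta$ satisfies
\[
\frac{\CS}{C^*}\le\frac{1}{1-\rho/2}.
\]
The condition on $C^*$ holds for all initial latencies if $(N+1)(1-\rho\alpha_L)\le1/9$.
\end{corollary}

By Proposition~\ref{det}, the condition on $C^*$ cannot be dropped. Memorylessness cannot be dropped either, however small a single user is.

\begin{proposition}\label{mem}
For every $K>0$ there are $\rho\in(0,1)$ and an instance with $N=1$ such that $(1-\rho)C^*\ge K\Delta$ and $\CS\ge KC^*$.
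\end{proposition}

In this example a temporary bad condition can amplify a tiny load into a lasting jam. The planner keeps the risky path empty until the bad condition has probably ended, while a selfish user enters at once.

\section{Conclusion}

The bound $\frac1{1-\rho/2}$ on the PoA of selective information disclosure is false. The PoA is infinite for every discount factor, and the bound fails even for deterministic traffic. The claimed ratio does hold for memoryless traffic in which single users are small, by one randomized exchange. We leave open the exact PoA over all memoryless instances, for which Proposition~\ref{det} gives a lower bound.

\appendix

\section{Proof of Theorem \ref{inf}}\label{pinf}

In instance \eqref{inst} the multiplier of a risky path is $x_i'(t)$, so every multiplier is at most $1$. Since $\eps<1/16$, we have $\bar\alpha=\bar x=\eps^3/(1-\eps+\eps^3)<\eps^2=\alpha$.

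\paragraph{Starting on a risky path.}
If user $0$ takes a path $i\ge2$, he pays $1$. Suppose he takes path $1$. A belief equal to $1$ is unchanged by a report, so in slot $1$ every risky path has latency $1$ and belief $\eps$. If user $1$ takes a risky path, he pays $1$. If he takes path $0$, then $\ell_0(2)\ge1$ and every risky path has latency $\eps$ in slot $2$, so user $2$ pays at least $\eps$. Hence
\[
Q_i\ge\rho^2\eps\qquad\text{for all } i\ge1 .
\]

\paragraph{Starting on the safe path.}
Route the users along $0,1,0,1,\dots$. User $0$ pays $\eps^2$ and user $1$ pays $0$. For even $t\ge2$, user $t$ pays $\eps^2\ell_0(t-1)\le t\eps^2$. For odd $t\ge3$, user $t$ pays $x_1(t-1)\ell_1(t-1)$. Path $1$ has had $(t-1)/2$ users, so $\ell_1(t-1)\le(t-1)/2$. By \eqref{mean}, $\E[x_1(t-1)]\le\bar x+\eps^{t-1}\le2\eps^2$. Thus every user $t$ pays at most $(t+1)\eps^2$ in expectation, and
\[
Q_0\le\sum_{t\ge0}\rho^t(t+1)\eps^2=\frac{\eps^2}{(1-\rho)^2}<\rho^2\eps .
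\]

\paragraph{The ratio.}
Path $0$ is therefore the unique optimal first choice, and $\eps^2\le C^*\le\eps^2/(1-\rho)^2$. As $\bar\alpha<\alpha$, SID discloses $\bL(0)$, and user $0$ takes the unique fastest path, which is path $1$. Whatever later users do, $\CS\ge Q_1\ge\rho^2\eps$. Dividing gives the stated bound, and $\eps\to0$ gives $\PoA=\infty$. \qed

\medskip
The same proof applies if users pay physical latencies, defined by \eqref{dyn} with the hidden coefficients as multipliers. In the first estimate, $\eps$ becomes the conditional mean of each risky latency in slot $2$. In the second, $x_1(t-1)$ is replaced by the hidden coefficient, which has the same mean.

\section{Proof of Proposition \ref{det}}

Fix an integer $T\ge1$ and $\beta\in(0,1/2)$, and put $c=\beta^{N-1}$. Take $q_{HH}=q_{LH}=0$ and $x_i(0)=0$, so that every risky multiplier is always $\alpha_L$. Set
\[
\Delta=1,\quad\alpha_L=\beta,\quad\alpha=1-\beta,\quad
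\ell_0(0)=\frac{c}{(1-\beta)^{T+1}},\quad \ell_i(0)=\beta^{N-i}\ \ (i\ge1).
\]
The remaining parameters play no role. Note that $\bar\alpha=\beta<\alpha$. If a user pays $z$ on a risky path whose next user comes $N$ slots later, then that next user pays $c+\beta^Nz$. This map sends $[0,\frac c{1-\beta}]$ into $[c,\frac c{1-\beta}]$.

\paragraph{Social cost under SID.}
Consider the cyclic order $1,\dots,N,1,\dots$. Its first $N$ users pay $c$, so all its users pay between $c$ and $c/(1-\beta)$. A risky path whose turn is $d\ge1$ slots away thus has latency at least $c/\beta^d\ge c/\beta$. Moreover, $\ell_0(t)>c/(1-\beta)$ for $t<T$.

Under SID with $\bar\alpha<\alpha$, a user takes path $0$ only if it has least latency. So either the first $T$ users follow the cyclic order, or the first of them to leave it takes another risky path and pays at least $c/\beta$. Hence
\[
\frac{\CS}{c}\ge\min\Big\{\frac{1-\rho^T}{1-\rho},\ \frac{\rho^T}{\beta}\Big\}.
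\]

\paragraph{Minimum social cost.}
Send user $0$ to path $0$, and then follow the cyclic order. Users $1,\dots,N$ pay $\beta c$ each, and later users pay at most $c/(1-\beta)$. Hence
\[
1\le\frac{C^*}{c}\le\frac{1}{(1-\beta)^{T+1}}+N\beta+\frac{\rho^{N+1}}{(1-\rho)(1-\beta)},
\]
where the lower bound holds because every initial latency is at least $c$. Letting $\beta\to0$ shows that the supremum of $\CS/C^*$ is at least $(1-\rho^T)/(1-\rho+\rho^{N+1})$. Now let $T\to\infty$. \qed

\section{Proof of Lemma \ref{exch}}

Write $\beta=\bar\alpha$. In a memoryless instance every belief equals $\bar x$ at the start of every slot. An unvisited risky path therefore has multiplier $\beta$. A visited one has an observed random multiplier, drawn independently of the past from a fixed nonnegative distribution with mean $\beta$. Under any policy $\E[\ell_j(t+1)]\le\alpha\E[\ell_j(t)]+\Delta$, so all expected discounted sums below converge absolutely.

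\paragraph{The coupling.}
Let run $B$ start on path $0$ and then follow $\pi^*$, so that its expected cost is $Q_0$. Let $k\ge1$ be the first slot in which $B$ uses path $i$, possibly $k=\infty$. For finite $k$ put $\theta=\beta^k$. We define a run $A$ that simulates $B$ as it proceeds.
\begin{itemize}
\item In slot $0$, run $A$ takes path $i$ and records its multiplier $Z$.
\item In each slot $t\notin\{0,k\}$, run $A$ takes the same path as $B$. If this path is risky, the simulation uses the multiplier that $A$ observes.
\item In slot $k$, the simulation uses $Z$ as the multiplier of path $i$. Run $A$ tosses a fresh coin. With probability $\theta$ it takes path $0$. Otherwise it takes path $i$, and its new multiplier is not passed to the simulation.
\end{itemize}
The draw $Z$ is independent of the history of $B$ up to the start of slot $k$, so the simulated run has the correct law. Run $A$ uses only past observations and starts on path $i$, so its expected cost is at least $Q_i$. It remains to bound the cost of $A$ minus that of $B$.

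\paragraph{Before slot $k$.}
In slot $0$ the difference is $\ell_i-\ell_0\le0$. Let $J$ be the set of slots $0<j<k$ in which $B$ uses path $0$. For $j\in J$ the difference is $-\alpha^{j-1}\Delta$, because the load of user $0$ is absent from path $0$ in $A$. In the other slots $0<j<k$ it is zero. If $k=\infty$, the total difference is thus at most $0$. From now on we consider histories with finite $k$.

\paragraph{In slot $k$.}
Condition on the history of $B$ up to the start of this slot. Run $B$ pays $\theta\ell_i$. In run $A$, path $0$ has latency at most $\ell_0+|J|\Delta$. Path $i$ has latency $\beta^{k-1}(Z\ell_i+\Delta)$, whose mean is at most $\theta\ell_i+\Delta$. The expected difference is therefore at most
\[
\theta\big(\ell_0+|J|\Delta-\theta\ell_i\big)+\Delta .
\]

\paragraph{After slot $k$.}
Condition on the whole of $B$, including $Z$, and average over the coin and the unshared multiplier of slot $k$. For either outcome of the coin, the multiplier of path $i$ in slot $k$ of $A$ has mean $\beta$. Hence
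\begin{align*}
\E[\ell_i^A(k+1)\mid B]&=\theta(Z\ell_i+\Delta)+(1-\theta)\Delta=\theta Z\ell_i+\Delta=\ell_i^B(k+1),\\
\E[\ell_0^A(k+1)\mid B]&=\ell_0^B(k+1)-\alpha^k\Delta+\theta\Delta\le\ell_0^B(k+1).
\end{align*}
All other paths have the same latencies in the two runs. From slot $k+1$ on, both runs take the same paths and update each latency by the same nondecreasing affine map, and these paths and maps are determined by $B$. So the expected difference is at most $0$ in every later slot.

\paragraph{The total.}
For $j\in J$ we have $\rho^k\theta\le\rho^j\alpha^{j-1}$. The discounted savings before slot $k$ therefore cover the term $\rho^k\theta|J|\Delta$. What remains is at most
\begin{align*}
\ell_i-\ell_0+\rho^k\theta(\ell_0-\theta\ell_i)+\rho^k\Delta
&=-(1-\rho^k\theta)(\ell_0-\ell_i)+\rho^k\big(\theta(1-\theta)\ell_i+\Delta\big)\\
&\le\rho\big(\ell_i/4+\Delta\big).
\end{align*}
Taking expectations proves the lemma. \qed

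\section{Proof of Theorem \ref{fix}}

Run SID, and let $c_t=\ell_{\pi(t)}(t)$. In each slot, either $\pi(t)=\pi^*(s(t))$, or else $\bar\alpha<\alpha$, $\pi^*(s(t))=0$, and $\pi(t)$ is a risky path with $c_t\le\ell_0(t)$. Lemma~\ref{exch} applies in the second case. In both cases,
\[
Q_{\pi(t)}(s(t))\le C^*(s(t))+\rho\,(c_t/4+\Delta).
\]
Substituting \eqref{Q} and taking expectations gives
\[
(1-\rho/4)\,\E[c_t]\le\E[C^*(s(t))]-\rho\,\E[C^*(s(t+1))]+\rho\Delta .
\]
Multiply by $\rho^t$ and sum over $t<T$. The terms in $C^*$ telescope to $C^*(s(0))-\rho^T\E[C^*(s(T))]\le C^*(s(0))$. Letting $T\to\infty$ proves the theorem. \qed

\section{Proof of Corollary \ref{cor}}

By Theorem~\ref{fix}, $\CS$ is finite. By hypothesis, $\frac{\rho\Delta}{1-\rho}\le\frac\rho4C^*\le\frac\rho4\CS$. The theorem then gives $(1-\rho/2)\CS\le C^*$.

For the second statement we use the sum-of-squares potential familiar from load balancing. Put $a=\alpha_L$ and fix any realized run. Define $m_j(0)=0$ and $m_j(t+1)=am_j(t)+\mathbf 1\{\pi(t)=j\}$. Every multiplier is at least $a$, so $\ell_j(t)\ge\Delta m_j(t)$. The bounded sequence $S(t)=\sum_{j=0}^Nm_j(t)^2$ satisfies
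\[
S(t+1)=a^2S(t)+2a\,m_{\pi(t)}(t)+1 .
\]
Write $\langle f(t)\rangle=(1-\rho)\sum_{t\ge0}\rho^tf(t)$. Then $\langle S(t)\rangle=\rho\langle S(t+1)\rangle$ and $\langle\sum_jm_j(t+1)\rangle=1/(1-\rho a)$. By the Cauchy--Schwarz inequality,
\[
2a\langle m_{\pi(t)}(t)\rangle+1=(1-\rho a^2)\langle S(t+1)\rangle
\ge\frac{1-\rho a^2}{(N+1)(1-\rho a)^2}\ge\frac1{(N+1)(1-\rho a)}\ge9 .
\]
Thus $\langle\ell_{\pi(t)}(t)\rangle\ge4\Delta$ on every run, and so $(1-\rho)C^*\ge4\Delta$. \qed

\section{Proof of Proposition \ref{mem}}

For $0<\Delta\le(1-\rho)^2$, take
\begin{gather*}
\alpha_L=\rho,\quad\alpha=\tfrac{1+\rho}2,\quad\alpha_H=1/\Delta,\quad q_{HH}=\tfrac12,\quad q_{LH}=0,\\
p_H=1,\quad p_L=0,\quad x_1(0)=1,\quad\ell_0(0)=1,\quad\ell_1(0)=0 .
\end{gather*}

\paragraph{Social cost under SID.}
Here $\bar\alpha=\rho<\alpha$. User $0$ takes path $1$, either because it is recommended or because he sees $\bL(0)$. Then $\ell_1(1)=\Delta$ and $x_1(1)=1/2$. The multiplier of path $1$ in slot $1$ is at least $\alpha_H/2$ if the path is unvisited, and equals $\alpha_H$ with probability $1/2$ if it is visited. So under any continuation, $\ell_1(2)\ge1/2$ with probability at least $1/2$. Every multiplier is at least $\rho$, so on this event both latencies are at least $\rho^t/2$ for all $t\ge2$. Hence
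\[
\CS\ge Q_1\ge b:=\frac{\rho^4}{4(1-\rho^2)} .
\]

\paragraph{Minimum social cost.}
Let $m=\lceil\log_2\frac1{1-\rho}\rceil$. Send the first $m$ users to path $0$ and user $m$ to path $1$. He reports a hazard with probability $2^{-m}$, in which case we send all later users to path $0$. Otherwise the belief stays at $0$ forever, and we send all later users to path $1$. Under this policy user $t$ pays at most $1+t\Delta$ on path $0$ and at most $t\Delta$ on path $1$. Since also $Q_0\ge1$,
\[
\min\{1,b\}\le C^*\le m+\frac{2^{-m}}{1-\rho}+\frac{\rho\Delta}{(1-\rho)^2}\le m+2 .
\]
Neither $b$ nor $m$ depends on $\Delta$, and $b/(m+2)\to\infty$ as $\rho\to1$. Choose $\rho$ with $b/(m+2)\ge K$, and then choose $\Delta$ so small that $K\Delta\le(1-\rho)\min\{1,b\}$. \qed

\end{document}
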